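# Geometric ergodicity and likelihood asymptotics for mixture autoregressions based on Student's $t$-distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Student's $t$ mixture autoregressive model of Meitz, Preve and Saikkonen, like its Gaussian and multivariate relatives, is known to be ergodic. We show that all these models are geometrically ergodic, $\beta$-mixing and $\rho$-mixing at every admissible parameter value, and give an explicit rate. When at least one component is Student's $t$, we determine exactly which radial weights admit geometric convergence. We also remove the high-level assumptions from the asymptotic theory of maximum likelihood. One of these assumptions turns out to be false on part of the parameter space: the information matrix is singular precisely when two components are related in a particular way and their degrees of freedom differ by two. Off this set the estimator is asymptotically normal. At a generic point of the set it converges at rate $T^{-1/6}$ to the cube root of a normal variable.

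## 1 Introduction

In a mixture autoregressive model, each observation is drawn from one of several autoregressions; see Wong and Li (2000) and Wong et al. (2009). We are concerned with models whose mixing weights are proportional to the weighted stationary densities of the components. Gaussian versions are due to Glasbey (2001) and Kalliovirta et al. (2015, 2016). Meitz, Preve and Saikkonen (2018), henceforth MPS, introduced the Student's $t$ version, called the StMAR model. Virolainen (2020, 2021) allowed both kinds of component and vector-valued observations.

Theorem 2 of MPS, and its extension in Theorem 2 of Virolainen (2021), give the stationary distribution and establish ergodicity, without a rate. To our knowledge, geometric rates have been available for all parameter values only in special cases. One is the scalar first-order model with a single Student's $t$ component, which is a $t$-copula Markov chain (Chen et al., 2009; Longla and Peligrad, 2012). General criteria for nonlinear autoregressions involve a joint spectral radius (Liebscher, 2005; Meitz and Saikkonen, 2010) or a Lyapunov exponent (Cline and Pu, 2004). The former can exceed one here, and the latter has to be evaluated.

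In this paper, we prove geometric ergodicity for the whole class, for any order, dimension and number of components, with no additional condition. We write the transition operator as a Gaussian autoregression followed by a projection. Such factorizations are familiar from Markov chain decomposition (Madras and Randall, 2002; Qin, 2025, 2026), where they give one-step bounds. Our chain is nonreversible and has one-step norm equal to one whenever the order exceeds one, so we use a multi-step inequality instead.

We then turn to estimation. Theorem 3 of MPS assumes a central limit theorem for the score, a positive definite information matrix, the information equality, and an integrable envelope for the Hessian. We prove all of these except positive definiteness, which we characterize exactly.

We close the introduction with some notation. We write $n_d(\mu,\Sigma)$ and $t_d(\mu,\Sigma,\nu)$ for the Gaussian and Student's $t$-distributions with mean $\mu$ and covariance matrix $\Sigma$, and identify the former with $\nu=\infty$. For $x=(x_1,\dots,x_j)$ with $x_i\in\mathbb R^d$, put $R(x)=\max(1,|x_1|,\dots,|x_j|)$. For a signed measure $\xi$, put $\|\xi\|_V=\int V\,d|\xi|$; the case $V=1$ is written $\|\xi\|_{TV}$. The letters $c$ and $C$ denote positive constants that may change from line to line. All proofs are in the Appendix.

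## 2 Linear Student's $t$ autoregressions

Consider the $d$-dimensional Gaussian autoregression
$$z_t=\varphi_0+\sum_{i=1}^pA_iz_{t-i}+\Omega^{1/2}e_t,\qquad e_t\ \text{IID}\ n_d(0,I_d).\tag{1}$$
Here $\Omega$ is positive definite and the companion matrix $\Phi$ has spectral radius less than one. Set $k=dp$. Let $\mu$ be the stationary mean and $\Sigma_j$ the covariance matrix of $j$ consecutive observations. Regressing $z_t$ on its lags recovers $(\varphi_0,A_1,\dots,A_p,\Omega)$ as a smooth function of $(\mu,\Sigma_{p+1})$.

For $\nu\in(2,\infty]$ and $j\in\{p,p+1\}$, let $f_j$ be the density of $t_{dj}(\mathbf 1_j\otimes\mu,\Sigma_j,\nu)$. When $\nu$ is finite,
$$f_j=c_j\frac{\Gamma(a)}{\Gamma(\nu/2)}\det(B)^{-1/2}q^{-a},\qquad q(x)=1+(x-\mathbf 1_j\otimes\mu)'B^{-1}(x-\mathbf 1_j\otimes\mu),\tag{2}$$
where $a=(\nu+dj)/2$, $B=(\nu-2)\Sigma_j$, and $c_j$ depends only on $dj$. Integrating either the newest or the oldest observation out of $f_{p+1}$ gives $f_p$. The linear Student's $t$ autoregression is the process with conditional density $f_{p+1}/f_p$.

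The density $f_j$ is the mixture of $n_{dj}(\mathbf 1_j\otimes\mu,W\Sigma_j)$ over $W\sim(\nu-2)/\chi^2_\nu$, with $W=1$ if $\nu=\infty$. Pitt and Walker (2006) used a latent scale of this kind to construct first-order models. We need to know how much $p$ observations reveal about $W$. Put $\lambda(\infty)=0$ and
$$\lambda(\nu)=\frac{\Gamma(k/2+b)\,\Gamma((\nu+k)/2-b)}{\Gamma(k/2)\,\Gamma((\nu+k)/2)},\qquad b=\min(1,\nu/4).$$
For $\nu\ge4$ this equals $k/(\nu+k-2)$.

**Lemma 1.** *Let $W$ be as above and $Y\mid W\sim n_k(\mathbf 1_p\otimes\mu,W\Sigma_p)$. Then $\lambda(\nu)<1$, and $\operatorname{Var}(E[g(Y)\mid W])\le\lambda(\nu)\operatorname{Var}g(Y)$ for every square integrable $g$.*

Qin (2026) obtains related bounds for general scale mixtures by isoperimetry. Our proof uses the known fact that a Wasserstein contraction of a reversible chain bounds its $L^2$ norm (Hairer et al., 2014).

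## 3 The mixture autoregressive model

### 3.1 Definition

Take $M$ components as in Section 2, indicated by a subscript $m$, and constants $\alpha_m>0$ summing to one. Put $\boldsymbol y_t=(y_t,\dots,y_{t-p+1})$, $\boldsymbol y_t^+=(y_t,\boldsymbol y_{t-1})$ and $F_j=\sum_m\alpha_mf_{m,j}$. The conditional density of $y_t$ given its past is
$$\sum_{m=1}^M\alpha_{m,t}\frac{f_{m,p+1}(\boldsymbol y_t^+)}{f_{m,p}(\boldsymbol y_{t-1})}=\frac{F_{p+1}(\boldsymbol y_t^+)}{F_p(\boldsymbol y_{t-1})},\qquad\alpha_{m,t}=\frac{\alpha_mf_{m,p}(\boldsymbol y_{t-1})}{F_p(\boldsymbol y_{t-1})}.\tag{3}$$
This is the model of Virolainen (2021). The StMAR model is the case where $d=1$ and all $\nu_m$ are finite.

Let $P$ be the transition kernel of the Markov chain $\boldsymbol y_t$. Both $p$-block marginals of $F_{p+1}$ equal $F_p$, so the distribution $\pi$ with density $F_p$ is stationary. We write $\pi g=\int g\,d\pi$, and $\|\cdot\|_r$ for the norm of $L^r(\pi)$. The mixing coefficients of the stationary chain are (Bradley, 2005)
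$$\rho(t)=\sup\{\|P^tg\|_2:\pi g=0,\ \|g\|_2\le1\},\qquad\beta(t)=\tfrac12\int\|P^t(\boldsymbol y,\cdot)-\pi\|_{TV}\,\pi(d\boldsymbol y).$$
They bound the corresponding coefficients of $y_t$.

### 3.2 Geometric ergodicity

Three numbers enter the rate. The first two measure persistence through the conditional mean and through the conditional variance:
$$\kappa_n=\max_m\big\|\Sigma_{m,p}^{-1/2}\Phi_m^n\Sigma_{m,p}^{1/2}\big\|,\qquad\lambda=\max_m\lambda(\nu_m),$$
where the norm is the spectral norm. The third measures persistence of the regimes. It is the second largest eigenvalue $\omega$ of the $M\times M$ stochastic matrix
$$\Lambda_{mm'}=\alpha_{m'}\int f_{m,p}f_{m',p}/F_p,$$
with $\omega=0$ if $M=1$. Finally, let $\nu_*=\min_m\nu_m$ and $\gamma(x)=2\min(x,1-x)$, and put
$$D=R^{\nu_*}\ \text{ if }\nu_*<\infty,\qquad D=1/F_p\ \text{ if }\nu_*=\infty.$$

**Theorem 1.** *Consider the process generated by (3), and let $n\ge p$.*

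*(i) The numbers $\kappa_n,\lambda,\omega$ belong to $[0,1)$, and*
$$1-\rho(n)^2\ \ge\ \delta_n:=\frac{(1-\kappa_n^2)(1-\lambda)(1-\omega)}{n}.\tag{4}$$
*Hence $\rho(t)\le\zeta^{t-n}$ for all $t\ge0$, for any $\zeta\in(0,1)$ with $\zeta^{2n}\ge1-\delta_n$.*

*(ii) For each $r\in(1,\infty)$ there is a constant $C$ such that, for all $g\in L^r(\pi)$, $\boldsymbol y\in\mathbb R^k$ and $t\ge p$,*
$$|P^tg(\boldsymbol y)-\pi g|\le C\,D(\boldsymbol y)^{1/r}\,\|g\|_r\,\zeta^{\gamma(1/r)t}.\tag{5}$$
*In particular, $\|P^t(\boldsymbol y,\cdot)-\pi\|_{TV}\le CD(\boldsymbol y)^{1/2}\zeta^t$ and $\beta(t)\le C\zeta^t$. Thus the chain is geometrically ergodic and geometrically $\beta$-mixing.*

The hypotheses are the same as those under which plain ergodicity was previously obtained. With a Student's $t$ component present, the dependence on the initial value can be sharpened.

**Theorem 2.** *Suppose that $\nu_*<\infty$, and let $\zeta$ be as in Theorem 1.*

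*(i) Let $V=R^s$ with $0<s<\nu_*$. For every $\zeta_1\in(\zeta^{\gamma(s/\nu_*)},1)$ there is a constant $C$ such that*
$$\|P^t(\boldsymbol y,\cdot)-\pi\|_V\le C\,V(\boldsymbol y)\,\zeta_1^t\qquad(\boldsymbol y\in\mathbb R^k,\ t\ge p).$$

*(ii) Conversely, let $V=\psi(R)$ with $\psi\ge1$ nondecreasing. If $\|P^t(\boldsymbol y,\cdot)-\pi\|_V$ tends to zero geometrically for some $\boldsymbol y$, then $\psi(x)=O(x^s)$ for some $s<\nu_*$.*

*(iii) There is a $\zeta_2>0$ such that, for each $\boldsymbol y$, $\|P^t(\boldsymbol y,\cdot)-\pi\|_{TV}\ge\zeta_2^t$ for all large $t$.*

Part (i) is $V$-uniform ergodicity in the sense of Meyn and Tweedie (2009, Ch. 16). It covers every moment that the stationary distribution possesses. Parts (ii) and (iii) show that the class of weights cannot be enlarged and that convergence is no faster than geometric. For purely Gaussian models we claim only Theorem 1.

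## 4 Estimation

Suppose it is known which components are Gaussian. Collect in $\theta$ the free parameters $\varphi_{m,0}$, $A_{m,i}$, $\operatorname{vech}\Omega_m$, the finite $\nu_m$, and $\alpha_1,\dots,\alpha_{M-1}$. Let $l_t(\theta)$ be the logarithm of (3), and let $\hat\theta_T$ maximize $L_T(\theta)=T^{-1}\sum_{t=1}^Tl_t(\theta)$ over $\Theta$. For the StMAR model, the following is the parameter restriction used by MPS.

**Assumption 1.** *The true value $\theta_0$ is an interior point of a compact set $\Theta$ of admissible parameters. At each point of $\Theta$ the components are distinct, and the $\alpha_m$ are strictly decreasing within the Gaussian components and within the Student's $t$ components.*

Write $\mathcal I=E[\partial_\theta l_t(\theta_0)\,\partial_\theta l_t(\theta_0)']$. Call two Student's $t$ components $m,m'$ *aligned* if
$$\varphi_{m,0}=\varphi_{m',0},\qquad A_{m,i}=A_{m',i}\ \ (i=1,\dots,p),\qquad(\nu_m-2)\Omega_m=(\nu_{m'}-2)\Omega_{m'}.$$
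Equivalently, they have the same function $q$ in (2) for $j=p+1$. Call the pair $(m,m')$ *resonant* if it is aligned and $\nu_{m'}=\nu_m+2$.

For a resonant pair, let $v_{mm'}$ be the direction in parameter space given by
$$\dot\Omega_m=\Omega_m,\qquad\dot\alpha_{m'}=-\dot\alpha_m=\alpha_m\nu_m/2,$$
with all other entries zero. Let $g_j$ be the density of $t_{dj}\big(\mathbf 1_j\otimes\mu_m,\frac{\nu_m-2}{\nu_m+4}\Sigma_{m,j},\nu_m+6\big)$, and put
$$\xi_t=\chi\left(\frac{g_p(\boldsymbol y_{t-1})}{F_p(\boldsymbol y_{t-1})}-\frac{g_{p+1}(\boldsymbol y_t^+)}{F_{p+1}(\boldsymbol y_t^+)}\right),\qquad\chi=\frac{\alpha_m\nu_m(\nu_m+2)(\nu_m+4)}{48}.$$
All these quantities are evaluated at $\theta_0$.

**Theorem 3.** *Suppose that $y_t$ is the stationary process generated by (3) and that Assumption 1 holds. Then $\hat\theta_T\to\theta_0$ almost surely. Moreover, $\mathcal I$ is finite, $T^{1/2}\partial_\theta L_T(\theta_0)\overset d\to N(0,\mathcal I)$, $E[\partial^2_\theta l_t(\theta_0)]=-\mathcal I$ and $E\sup_\Theta|\partial_\theta^2l_t|<\infty$. In addition:*

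*(i) The vectors $v_{mm'}$, over all resonant pairs of $\theta_0$, form a basis of the null space of $\mathcal I$.*

*(ii) If there is no resonant pair, then $T^{1/2}(\hat\theta_T-\theta_0)\overset d\to N(0,\mathcal I^{-1})$.*

*(iii) If there is a resonant pair, then no estimator has error $o_p(T^{-1/6})$ uniformly over a neighbourhood of $\theta_0$.*

*(iv) Suppose that $(m,m')$ is the only resonant pair and that no third component is aligned with $m$. Then $\tau^{-2}:=\min_uE[(\xi_t-u'\partial_\theta l_t(\theta_0))^2]$ is positive, and*
$$T^{1/6}(\hat\theta_T-\theta_0)\overset d\to Z^{1/3}\,v_{mm'},\qquad Z\sim N(0,\tau^2),$$
*where $Z^{1/3}$ is the real cube root.*

Strong consistency is due to MPS for the StMAR model and to Virolainen (2020, 2021) for its extensions; we include a short proof. For $M\le2$, parts (ii) and (iv) cover every $\theta_0$ allowed by Assumption 1. For $M\ge3$ we do not determine the limit distribution at the more degenerate points excluded from (iv), although (i) and (iii) apply there.

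Cube-root limits under a singular information matrix were studied for independent observations by Rotnitzky et al. (2000), and we follow their idea of reparametrizing. Identifiability of Student's $t$ mixtures is treated by Holzmann et al. (2006). Ho and Nguyen (2016) study first-order identifiability with fixed, common degrees of freedom, in which case resonance cannot occur.

## 5 Examples

First take $d=1$ and $p=M=2$, with autoregressive coefficients $(1,-\frac12)$ and $(-1,-\frac12)$. Both components are stable, but $\Phi_1\Phi_2$ has the eigenvalue $-1-\sqrt3/2$. The joint spectral radius therefore exceeds one. Theorem 1 applies nevertheless.

Next, each of the three factors in the numerator of (4) is needed. Let $n=p=1$.

- For one Gaussian component, $\rho(1)=\kappa_1$, and (4) is an equality.
- For Gaussian components with $A_{m,1}=0$, one step consists of drawing the regime given $y_{t-1}$ and then $y_t$ given the regime. Hence $\rho(1)=\omega$.
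- For one Student's $t$ component with $A_1=0$ and $\nu>4$, Lemma 1 gives $\rho(1)\le\lambda$. Equality holds because $(y-\mu)'\Omega^{-1}(y-\mu)-d$ is an eigenfunction with eigenvalue $\lambda$.

In the last two cases the two sides of (4) differ by a factor of less than two.

Finally, consider a two-component StMAR model with a common intercept and common autoregressive coefficients. Let $\nu_1=4$, $\nu_2=6$, $\Omega_1=2\Omega_2$ and $\alpha_1>\alpha_2$. This parameter value is allowed by MPS, but its information matrix is singular, and the estimators of $\Omega_1$ and $\alpha_1$ converge at rate $T^{-1/6}$.

## Appendix: Proofs

### A.1 Proof of Lemma 1

The case $\nu=\infty$ is trivial, so let $\nu<\infty$. Let $H$ be the transition operator of the chain that draws $Y$ given $W$ and then a new $W'$ given $Y$. On mean-zero functions of $W$ we have $H=J^*J$, where $Jh=E[h(W)\mid Y]$. The asserted inequality says that $\|J^*\|^2\le\lambda(\nu)$, so it suffices to show $\|H\|\le\lambda(\nu)$.

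Put $Q=(Y-\mathbf 1_p\otimes\mu)'\Sigma_p^{-1}(Y-\mathbf 1_p\otimes\mu)$. Given $W=w$, we have $Q\sim w\chi^2_k$. By Bayes' formula, given $Y$, we have $W'\sim(\nu-2+Q)/\chi^2_{\nu+k}$. One step of the chain is therefore
$$w\mapsto(\nu-2+wU)/U',\qquad U\sim\chi_k^2,\quad U'\sim\chi^2_{\nu+k}\ \text{ independent}.$$
The gamma integral gives $E(U/U')^b=\lambda(\nu)$. The function $x\mapsto E(U/U')^x$ is strictly convex and equals one at $x=0$ and at $x=\nu/2$. Since $0<b<\nu/2$, it follows that $\lambda(\nu)<1$.

Let $h$ be bounded and $b$-Hölder, with mean zero and $L^2$ norm one. Running two copies of the chain with the same variables $U,U'$ gives
$$|H^th(w)-H^th(\tilde w)|\le C_h\lambda(\nu)^t|w-\tilde w|^b.$$
As $EW^b<\infty$ and $H^th$ has mean zero, this yields $\langle h,H^th\rangle\le C_h'\lambda(\nu)^t$. The operator $H$ is positive semidefinite, so Jensen's inequality for the spectral measure gives $\langle h,Hh\rangle^t\le\langle h,H^th\rangle$. Letting $t\to\infty$ shows that $\langle h,Hh\rangle\le\lambda(\nu)$. Such functions $h$ are dense in the unit sphere of mean-zero functions. ∎

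### A.2 Proof of Theorem 1

We need two lemmas. The first is similar in spirit to bounds for products of projections (Gao, 2015).

**Lemma 2.** *Let $K$ be a linear contraction on a Hilbert space, $\Pi$ an orthogonal projection, and $g=\Pi g$. Then, for $n\ge1$,*
$$\|g\|^2-\|K^ng\|^2\le n\big(\|g\|^2-\|(\Pi K)^ng\|^2\big).$$

*Proof.* The quadratic form $N_j(h)^2=\|h\|^2-\|K^jh\|^2$ is nonnegative, so $N_j$ is a seminorm. Also $N_j(h)\le\|h\|$. We use induction on $n$, the case $n=1$ being clear. Put $g_1=\Pi Kg$ and $e=Kg-g_1$. Then
$$\begin{aligned}N_n(g)^2&=N_1(g)^2+N_{n-1}(g_1+e)^2\\&\le N_1(g)^2+\tfrac n{n-1}N_{n-1}(g_1)^2+n\|e\|^2\\&\le n\big(N_1(g)^2+\|e\|^2\big)+n\big(\|g_1\|^2-\|(\Pi K)^ng\|^2\big).\end{aligned}$$
The last line applies the induction hypothesis to $g_1$. By Pythagoras' theorem, $N_1(g)^2+\|e\|^2=\|g\|^2-\|g_1\|^2$, which completes the induction. ∎

**Lemma 3.** *There is a constant $C$ such that $P^p(\boldsymbol y,\cdot)\le CD(\boldsymbol y)\pi(\cdot)$ for all $\boldsymbol y$.*

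*Proof.* The density of $\boldsymbol y_p$ given $\boldsymbol y_0$ is
$$\prod_{t=1}^p\frac{F_{p+1}(\boldsymbol y_t^+)}{F_p(\boldsymbol y_{t-1})}=\frac{F_p(\boldsymbol y_p)}{F_p(\boldsymbol y_0)}\prod_{t=1}^p\frac{F_{p+1}(\boldsymbol y_t^+)}{F_p(\boldsymbol y_t)}.\tag{6}$$
Suppose first that $\nu_*=\infty$. Each factor in the last product is at most $\max_mf_{m,p+1}(\boldsymbol y_t^+)/f_{m,p}(\boldsymbol y_t)$. These ratios are Gaussian conditional densities with fixed covariance matrices, and so are bounded. The claim follows.

Now suppose that $\nu=\nu_*<\infty$. By (2), $F_j$ is bounded above and below by constant multiples of $R^{-\nu-dj}$. Write $R_t=R(\boldsymbol y_t)$, $R_t^+=R(\boldsymbol y_t^+)$ and $u_t=R_{t-1}/R_t^+\le1$. Then
$$F_{p+1}(\boldsymbol y_t^+)/F_p(\boldsymbol y_{t-1})\le Cu_t^{\nu+k}(R_t^+)^{-d}.\tag{7}$$
Put $U=u_1\cdots u_p$. Since $R_{t-1}\ge u_tR_t$, we have $R_t^+\ge R_{t-1}\ge UR_p$ for $1\le t\le p$. In particular $U\le R_0/R_p$. The left side of (6) is therefore at most
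$$CU^{\nu+k}(UR_p)^{-k}=CU^\nu R_p^{-k}\le CR_0^\nu R_p^{-\nu-k}\le CR_0^\nu F_p(\boldsymbol y_p).\qquad∎$$

*Proof of Theorem 1(i).* Draw $S=m$ with probability $\alpha_m$, then $W$ from the scale distribution of component $S$, and then $Y\sim n_k(\mathbf 1_p\otimes\mu_S,W\Sigma_{S,p})$. Thus $Y\sim\pi$. Obtain $Y'$ from $Y$ by one step of the Gaussian autoregression (1), with the coefficients of component $S$ and error covariance matrix $W\Omega_S$.

On the space of square integrable functions of $(S,W,Y)$, define
$$Kh=E[h(S,W,Y')\mid S,W,Y],\qquad\Pi h=E[h\mid Y].$$
The triples $(S,W,Y)$ and $(S,W,Y')$ have the same distribution, so $K$ is a contraction. The $p+1$ observations making up $(Y,Y')$ have density $F_{p+1}$. Hence $\Pi Kg=Pg$ whenever $g$ is a function of $Y$ alone.

Given $(S,W)$, the operator $K^n$ is the $n$-step operator of a stationary Gaussian autoregression. The largest canonical correlation between its states at times $0$ and $n$ is $\|\Sigma_{S,p}^{-1/2}\Phi_S^n\Sigma_{S,p}^{1/2}\|$. This is less than one for $n\ge p$, because the conditional covariance matrix $\Sigma_{S,p}-\Phi_S^n\Sigma_{S,p}(\Phi_S^n)'$ is then positive definite.

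For jointly Gaussian vectors, the maximal correlation over all square integrable functions equals the largest canonical correlation (Kolmogorov and Rozanov, 1960). Therefore, for $g=g(Y)$,
$$\operatorname{Var}(K^ng\mid S,W)\le\kappa_n^2\operatorname{Var}(g\mid S,W).$$
The conditional means of $K^ng$ and $g$ given $(S,W)$ agree. It follows that
$$\|g\|^2-\|K^ng\|^2\ge(1-\kappa_n^2)\,E\operatorname{Var}(g\mid S,W).\tag{8}$$
Lemma 1, applied given $S$, yields
$$E\operatorname{Var}(g\mid S,W)\ge(1-\lambda)\,E\operatorname{Var}(g\mid S).\tag{9}$$

The matrix $\Lambda$ represents $J^*J$ for the operator $Jh=E[h(S)\mid Y]$. Its eigenvalues are thus nonnegative, and its entries are positive, so $\omega\in[0,1)$ by the Perron–Frobenius theorem. Moreover, $\omega$ is the squared norm of $J^*$ on mean-zero functions. Hence
$$E\operatorname{Var}(g\mid S)\ge(1-\omega)\operatorname{Var}g.\tag{10}$$

For $\pi g=0$, Lemma 2 and (8)–(10) give $\|g\|_2^2-\|P^ng\|_2^2\ge\delta_n\|g\|_2^2$. This is (4). By submultiplicativity, $\rho(t)\le\rho(n)^{\lfloor t/n\rfloor}\le\zeta^{t-n}$.

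*Proof of Theorem 1(ii).* The operator $g\mapsto P^tg-\pi g$ has norm at most $2$ on $L^1(\pi)$ and on $L^\infty(\pi)$, and norm $\rho(t)$ on $L^2(\pi)$. By the Riesz–Thorin theorem, its norm on $L^r(\pi)$ is at most $2\rho(t)^{\gamma(1/r)}$. By Jensen's inequality and Lemma 3,
$$|P^ph(\boldsymbol y)|\le\big(P^p|h|^r(\boldsymbol y)\big)^{1/r}\le CD(\boldsymbol y)^{1/r}\|h\|_r.$$
Taking $h=P^{t-p}g-\pi g$ proves (5). The total variation bound is the case $r=2$, $|g|\le1$. The bound on $\beta(t)$ follows because $\pi(D^{1/2})<\infty$ for either form of $D$. ∎

### A.3 Proof of Theorem 2

Write $\nu=\nu_*$. For $x\ge1$ we have $cx^{-\nu}\le\pi(R>x)\le Cx^{-\nu}$.

(i) We split the test function as in the Marcinkiewicz interpolation theorem. Choose $1<r_0<\nu/s<r_1$ so close to $\nu/s$ that $\zeta^{\gamma(1/r_i)}\le\zeta_1$ for $i=0,1$. Let $|g|\le R^s$, and put $x=R(\boldsymbol y)$. Write $g=g^{(0)}+g^{(1)}$, where $g^{(0)}=g1_{\{R>x\}}$ and $g^{(1)}=g1_{\{R\le x\}}$.

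Since $sr_0<\nu<sr_1$, the tail bound gives $\|g^{(i)}\|_{r_i}\le Cx^{s-\nu/r_i}$ for both $i$. Hence $D(\boldsymbol y)^{1/r_i}\|g^{(i)}\|_{r_i}\le Cx^s$. Apply (5) to each part and take the supremum over $g$.

(ii) and (iii). Put $\sigma=\nu+\frac12$, so that $\sigma<\nu+k$. Multiply (7) by $(R_t^+)^\sigma$ and integrate over $y_t$, using $R_t^+=\max(R_{t-1},|y_t|)\ge R_t$. This gives $PR^\sigma\le C_1R^\sigma$ for some $C_1\ge1$.

Set $L=(2C_1)^2$ and $x_t=L^t$. By Markov's inequality, for all large $t$,
$$P^t(\boldsymbol y,\{R>x_t\})\le C_1^tR(\boldsymbol y)^\sigma x_t^{-\sigma}=2^{-t}R(\boldsymbol y)^\sigma x_t^{-\nu}\le\tfrac12\pi(R>x_t).$$
Consequently, for all large $t$,
$$\|P^t(\boldsymbol y,\cdot)-\pi\|_V\ge c\,\psi(x_t)\,x_t^{-\nu}.$$
Taking $\psi=1$ proves (iii). If the left side is $O(\eta^t)$ with $0<\eta<1$, then $\psi(x_t)=O(x_t^s)$ for $s=\nu+\log\eta/\log L<\nu$. Since $\psi$ is monotone and $x_{t+1}/x_t$ is constant, (ii) follows. ∎

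### A.4 Proof of Theorem 3

We first find the linear relations among the component densities and their derivatives.

**Lemma 4.** *Let $q_1,\dots,q_I$ be distinct quadratic functions of the form in (2), and let $G_1,\dots,G_J$ be distinct Gaussian densities on the same space. Suppose that*
$$\sum_i\sum_{a>0}\big(b_{i,a}\,q_i^{-a}\log q_i+h_{i,a}\,q_i^{-a-1}\big)+\sum_j\tilde h_jG_j\equiv0.\tag{11}$$
*Here the $b_{i,a}$ are real constants, the $h_{i,a}$ and $\tilde h_j$ are real polynomials of degree at most two, and only finitely many of them are nonzero. Absent terms count as zero.*

*Then all $b_{i,a}$ and $\tilde h_j$ vanish. If $h_{i,a-1}=0$, then $h_{i,a}$ is constant. If also $h_{i,a+1}=0$, then $h_{i,a}=0$.*

*Proof.* Fix a point $x$. No two of the $q_i$ are proportional, since each has minimum one. No two of the $G_j$ are proportional either. By analyticity, the same is true of their restrictions to the line $x+t(x'-x)$, for almost every $x'$.

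On such a line, $q_i$ is a real quadratic in $t$ with a root $t_i$ in the open upper half-plane, and the $t_i$ are distinct. Write $h_{i,a}=c_{i,a}q_i+\ell_{i,a}$, with $c_{i,a}$ real and $\ell_{i,a}$ real affine. The terms of (11) involving $q_i$ add up to
$$\sum_{a>0}\big(b_{i,a}\log q_i+c_{i,a}+\ell_{i,a-1}\big)q_i^{-a}.\tag{12}$$

Continue (11) analytically from the real axis towards $t_i$, along a segment that avoids the other roots. All terms outside (12) stay bounded. Suppose that $b_{i,a}\ne0$ or $c_{i,a}+\ell_{i,a-1}\ne0$ for some $a$, and take the largest such $a$. The corresponding bracket stays away from zero as $t\to t_i$, because $|\log q_i|\to\infty$ and a nonzero real affine function has no nonreal root. This term dominates the rest of (12) and is unbounded, which is a contradiction.

Hence $b_{i,a}=0$ and $\ell_{i,a-1}=-c_{i,a}$ for all $a$. If $h_{i,a-1}=0$, then $c_{i,a}=0$, so $h_{i,a}=-c_{i,a+1}$ on the line. This constant is zero if $h_{i,a+1}=0$.

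What remains of (11) on the line is $\sum_j\tilde h_jG_j=0$. Of any two of the $G_j$, one dominates the other at least exponentially as $t\to+\infty$. So each $\tilde h_j$ vanishes on the line. Since $x$ is arbitrary and $x'$ is almost arbitrary, the assertions follow. ∎

*Step 1: bounds.* Put $N=1+\log R$ if there is a Student's $t$ component, and $N=R^2$ otherwise. Let $N_t=N(\boldsymbol y_t^+)$. Then $E\exp(cN_t)<\infty$ for some $c>0$.

Uniformly on $\Theta$, each $\theta$-derivative of $\log(\alpha_mf_{m,j})$ is $O(1+\log R)$ for a Student's $t$ component and $O(R^2)$ for a Gaussian one. If both kinds are present, a Gaussian density times any power of $R$ is $O(F_j)$. In all cases, therefore, $|\partial_\theta^iF_j|\le C_iN^iF_j$ for derivatives of order $i$. Also $|\log F_j|\le CN$. It follows that
$$\sup_\Theta|l_t|\le CN_t,\qquad\sup_\Theta|\partial^i_\theta l_t|\le C_iN_t^i\quad(i\ge1).\tag{13}$$

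Near $\theta_0$ we have $F_j(\cdot;\theta)\le F_j(\cdot;\theta_0)\exp(C|\theta-\theta_0|N)$. We may thus differentiate $\int\exp(l_t)\,dy_t=1$, and the marginalization identities for $F_{p+1}$, under the integral sign. This shows that the score is a martingale difference and gives the information equality. The score is also stationary, ergodic and square integrable, so it obeys the central limit theorem (Billingsley, 1961). The Hessian envelope is contained in (13).

*Step 2: consistency.* By (13) and the uniform ergodic theorem (Ranga Rao, 1962), $L_T\to El_t$ uniformly on $\Theta$, almost surely. By Jensen's inequality, $El_t(\theta)\le El_t(\theta_0)$, with equality only if the two transition densities agree.

In that case the stationary distributions agree by Theorem 1, so $F_{p+1}(\cdot;\theta)=F_{p+1}(\cdot;\theta_0)$. Their difference has the form (11), with each $h_{i,a}$ a multiple of $q_i$. For given $i$, Lemma 4 shows that the nonzero $h_{i,a}$ with smallest $a$ would be constant, which is impossible. So all coefficients vanish. The two mixtures then have the same components and weights, and $\theta=\theta_0$ by Assumption 1. Strong consistency follows.

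*Step 3: a curve through a resonant point.* Let $(m,m')$ be resonant. Put
$$\nu=\nu_m,\qquad b=\frac{\alpha_m\nu}{2\alpha_{m'}},\qquad\eta=\frac{b\varepsilon^2}{2(1+b\varepsilon)}.$$
For small $\varepsilon$, define $\theta(\varepsilon)$ by making the replacements
$$\begin{aligned}\Omega_m&\to(1+\varepsilon)\Omega_m,&\alpha_m&\to\alpha_m(1+\varepsilon)^{-\nu/2},\\\Omega_{m'}&\to(1+\eta)\Omega_{m'},&\alpha_{m'}&\to\alpha_{m'}(1+b\varepsilon)(1+\eta)^{-\nu/2-1},\end{aligned}$$
and then dividing all the weights by their sum. That sum is $1-\chi\varepsilon^3+O(\varepsilon^4)$. The curve is smooth, with $\theta(0)=\theta_0$ and $\theta'(0)=v_{mm'}$.

Fix $j\in\{p,p+1\}$ and write $\alpha_mf_{m,j}=wq^{-a}$ at $\theta_0$. By (2), $\alpha_{m'}f_{m',j}=(aw/b)q^{-a-1}$. Before normalization, the two components contribute
$$\begin{aligned}&w(q+\varepsilon)^{-a}+\frac{aw}b(1+b\varepsilon)(q+\eta)^{-a-1}\\&\qquad=wq^{-a}+\frac{aw}bq^{-a-1}-\frac{a(a+1)(a+2)}6\,w\,\varepsilon^3q^{-a-3}+O(\varepsilon^4).\end{aligned}\tag{14}$$
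Indeed, $(1+b\varepsilon)\eta=b\varepsilon^2/2$, so the terms in $\varepsilon$ and $\varepsilon^2$ cancel. By (2), the cubic term equals $-\chi\varepsilon^3g_j$. Hence, pointwise,
$$F_j(\cdot;\theta(\varepsilon))=F_j+\chi\varepsilon^3(F_j-g_j)+O(\varepsilon^4),\qquad l_t(\theta(\varepsilon))=l_t(\theta_0)+\varepsilon^3\xi_t+O(\varepsilon^4).\tag{15}$$
In particular, $v_{mm'}$ lies in the null space of $\mathcal I$. Both $p$-block marginals of $g_{p+1}$ equal $g_p$, and $g_j/F_j$ is bounded. So $\xi_t$ is a bounded martingale difference.

*Step 4: the null space.* Suppose that
$$u'\partial_\theta l_t(\theta_0)+u_0\xi_t=0\quad\text{almost surely},\tag{16}$$
where we take $u_0=0$ except in the setting of part (iv). Put $\dot F_j=u'\partial_\theta F_j+u_0\chi(F_j-g_j)$ and $\phi_j=\dot F_j/F_j$. Then (16) reads $\phi_{p+1}(\boldsymbol y_t^+)=\phi_p(\boldsymbol y_{t-1})$.

Both $p$-block marginals of $\dot F_{p+1}$ equal $\dot F_p$. Therefore
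$$\phi_p(\boldsymbol y_t)=E[\phi_{p+1}(\boldsymbol y_t^+)\mid\boldsymbol y_t]=E[\phi_p(\boldsymbol y_{t-1})\mid\boldsymbol y_t].$$
Thus $\phi_p$ is fixed by the adjoint of $P$. It is square integrable and has mean zero, so $\|\phi_p\|_2\le\rho(t)\|\phi_p\|_2$ for every $t$. By Theorem 1, $\phi_p=0$. Hence $\dot F_{p+1}\equiv0$.

This identity has the form (11). A Student's $t$ term $wq^{-a}$ has directional derivative
$$-w\dot a\,q^{-a}\log q+h\,q^{-a-1},\qquad h=\dot wq-aw\dot q,$$
and the derivative of a Gaussian term is its density times a polynomial of degree at most two. Distinct components have distinct pairs $(q,a)$, or distinct Gaussian densities.

Consider first the setting of (iv), with $q$ and $a$ belonging to component $m$. The only components with this $q$ have indices $a$ and $a+1$. Nothing contributes at index $a+2$. At index $a+3$, the term in $g_{p+1}$ contributes a polynomial that is a nonzero constant times $u_0q$. By Lemma 4 this polynomial is constant, so $u_0=0$.

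We may now take $u_0=0$ in all cases. By Lemma 4, every $\dot a$ and every Gaussian coefficient vanishes. Write $h_m$ for the polynomial $h$ of component $m$. By (14), the direction $v_{mm'}$ has $(h_m,h_{m'})=aw\,(-1,q)$ and all other coefficients zero.

Go through the resonant pairs $(m,m')$ in increasing order of $\nu_m$. When a pair is reached, the polynomial at the index just below that of $m$ is either absent or has already been made zero. So $h_m$ is constant by Lemma 4, and we subtract a multiple of $v_{mm'}$ from $u$ to make it zero. At the end, each remaining polynomial has zero polynomials at both neighbouring indices. It therefore vanishes, again by Lemma 4.

It remains to check that a direction with all coefficients zero is itself zero. For a Student's $t$ component, evaluate $h=0$ at the minimizer of $q$, where $\dot q=0$. This gives $\dot w=0$, and then $\dot q\equiv0$. Together with $\dot a=0$, it follows that the derivatives of $\nu_m$, $\mu_m$, $\Sigma_{m,p+1}$ and $\alpha_m$ vanish. For a Gaussian component, the quadratic, linear and constant parts of its coefficient give the same conclusion for $\Sigma_{m,p+1}$, $\mu_m$ and $\alpha_m$. The original parameters are smooth functions of these quantities, so the direction is zero.

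Thus $u$ lies in the span of the $v_{mm'}$. These vectors are linearly independent, because each moves a different $\Omega_m$. This proves (i).

*Step 5: local expansion.* Fix a resonant pair and write $v=v_{mm'}$. Let the columns of a matrix $H$ form a basis of $v^\perp$. The map $(u,\varepsilon)\mapsto\theta(\varepsilon)+Hu$ is a diffeomorphism between neighbourhoods of $0$ and $\theta_0$. Put
$$r_t=l_t(\theta(\varepsilon)+Hu)-l_t(\theta_0),\qquad z=(u,\varepsilon^3),\qquad\Delta=|u|+|\varepsilon|,$$
$$s_t=(H'\partial_\theta l_t(\theta_0),\,\xi_t),\qquad\tilde{\mathcal I}=E[s_ts_t'],\qquad\bar s_T=T^{-1}\sum_{t=1}^Ts_t.$$

Expand $r_t$ in $(u,\varepsilon)$ to order six. By (13) and (15),
$$r_t=z's_t+\sum_ic_{i,t}\,p_i(u,\varepsilon)+O(\Delta^7N_t^7).\tag{17}$$
Here the $p_i$ are the monomials of degree two to six other than $\varepsilon^2$ and $\varepsilon^3$. Each $c_{i,t}$ is a fixed function of $\boldsymbol y_t^+$ bounded by $CN_t^6$. Each $p_i$ is $O(|z|\Delta)$, and $\Delta=O(|z|^{1/3})$. In particular,
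$$r_t=z's_t+O(|z|\Delta N_t^7),\qquad|r_t|\le C\Delta N_t.$$
Since $E\exp(r_t)=1$ and $N_t$ has an exponential moment,
$$Er_t=-E[\exp(r_t)-1-r_t]=-\tfrac12z'\tilde{\mathcal I}z+o(|z|^2).\tag{18}$$

By Theorem 1(i), the autocovariances of each $c_{i,t}$ are absolutely summable. Its centred sample mean is therefore $O_p(T^{-1/2})$. So (17) gives, uniformly near zero,
$$T^{-1}\sum_{t=1}^T(r_t-Er_t)=z'\bar s_T+O_p(T^{-1/2})\,|z|\Delta+O_p(1)\,|z|^{7/3}.$$
Combining this with (18), we obtain, along any random sequence $z\to0$ in probability,
$$L_T(\theta(\varepsilon)+Hu)-L_T(\theta_0)=z'\bar s_T-\tfrac12z'\tilde{\mathcal I}z+o_p(|z|^2+T^{-1}).\tag{19}$$

*Step 6: conclusions.* In the setting of (iv), $\tilde{\mathcal I}$ is positive definite by Step 4. The martingale central limit theorem gives $T^{1/2}\bar s_T\overset d\to N(0,\tilde{\mathcal I})$.

Let $\hat z=(\hat u,\hat\varepsilon^3)$ correspond to $\hat\theta_T$. It tends to zero by Step 2. The left side of (19) is nonnegative at $\hat z$, so $\hat z=O_p(T^{-1/2})$. The point $z^*=\tilde{\mathcal I}^{-1}\bar s_T$ corresponds to an element of $\Theta$ with probability tending to one. Comparing (19) at $\hat z$ and at $z^*$ gives
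$$(\hat z-z^*)'\tilde{\mathcal I}(\hat z-z^*)=o_p(T^{-1}).$$
Hence $T^{1/2}\hat z\overset d\to N(0,\tilde{\mathcal I}^{-1})$.

Because $v'\partial_\theta l_t(\theta_0)=0$, the partitioned inverse formula shows that the last diagonal element of $\tilde{\mathcal I}^{-1}$ is $\tau^2$. Finally, $\hat\theta_T-\theta_0=v\hat\varepsilon+O_p(T^{-1/3})$. The continuous mapping theorem now proves (iv).

If there is no resonant pair, $\mathcal I$ is positive definite by (i). Step 5 and the preceding argument then apply with $\varepsilon$ and $\xi_t$ deleted and $H$ the identity matrix. This proves (ii).

For (iii), note that (18) holds for any resonant pair. By (13) and (18), the Kullback–Leibler divergence between the distributions of $(\boldsymbol y_0,y_1,\dots,y_T)$ under $\theta_0$ and $\theta(\varepsilon)$ is $O(|\varepsilon|+T\varepsilon^6)$. Take $\varepsilon=cT^{-1/6}$ with $c$ small. By Pinsker's inequality, for large $T$ the two distributions assign to every event probabilities that differ by at most $1/2$. But $T^{1/6}|\theta(\varepsilon)-\theta_0|\to c|v|>0$. Hence no estimator has error $o_p(T^{-1/6})$ under both. ∎
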